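\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\LR}{\mathsf{L}}
\newcommand{\Aut}{\mathsf{Aut}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gopt}{\gamma_{\mathsf{opt}}}

\begin{document}

\title{An Exact Criterion for Detecting Hidden Induced Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of deciding whether an arbitrary graph $\Gamma$ has been planted as an induced subgraph of the random graph $\mathcal G(n,q)$. Let $\D_H$ be the expected number of induced copies of $H$ in $\mathcal G(n,q)$, and let $\Lambda$ be the sum of $1/\D_H$ over the induced subgraphs $H$ of $\Gamma$, up to isomorphism. For $q$ bounded away from $0$ and $1$, we prove that all tests are asymptotically powerless if and only if $\Lambda\to0$, and that strong detection is possible if and only if $\Lambda\to\infty$. No assumption is made on $\Gamma$. This corrects and sharpens a criterion of Huleihel based on $\min_H\D_H$, which we show fails even at $q=1/2$. We also treat all other edge densities. For every $\Gamma$ and every $q\in(0,1)$, we give a formula, accurate up to an absolute constant factor, for the number of vertices at which detection becomes impossible.
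\end{abstract}

\section{Introduction}

Many inference tasks on networks ask whether a known pattern is present in a large and noisy graph. Before looking for a fast algorithm, one would like to know whether the data determine the answer at all. For a clique this is classical: the pattern can be detected reliably exactly when the noise is unlikely to produce it. A general pattern is harder to analyze. It has exponentially many parts, each of which may carry a little evidence, and these parts may have very different symmetries. This paper determines how the evidence adds up.

\subsection{Problem Setup}

We use the \emph{subgraph ensemble} of Huleihel \cite{Hul21}. Let $\Gamma$ be a graph on a set $V$ of $k$ vertices, where $2\le k\le n$, and let $q\in(0,1)$. To sample from $\mathcal G(n,q,k,\Gamma)$, choose a uniform injection $V\to[n]$ and copy both the edges and the non-edges of $\Gamma$ onto its image. Every other pair is an edge independently with probability $q$. The testing problem is
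\[
\mathcal H_0:\ \G\sim\mathcal G(n,q)\qquad\text{vs.}\qquad\mathcal H_1:\ \G\sim\mathcal G(n,q,k,\Gamma).
\]
We write $\pr_0,\pr_1$ for the two laws and $\LR=\pr_1/\pr_0$ for the likelihood ratio. The optimal risk is
\[
\gopt=\min_\phi\big\{\pr_0(\phi(\G)=1)+\pr_1(\phi(\G)=0)\big\}=1-\tfrac12\E_0|\LR-1|.
\]
Both $\Gamma$ and $q$ may depend on $n$. We say that \emph{strong detection} is possible if $\gopt\to0$, and that all tests are \emph{asymptotically powerless} if $\gopt\to1$.

Under $\mathcal H_0$, the expected number of induced copies of a graph $H$ is
\[
\D_H=\frac{(n)_{v(H)}}{|\Aut(H)|}\,q^{e(H)}(1-q)^{\binom{v(H)}2-e(H)},
\qquad (n)_s=n(n-1)\cdots(n-s+1).
\]
Let $\D_{\min}$ be the minimum of $\D_H$ over the induced subgraphs of $\Gamma$ with at least one vertex. Searching $\G$ for a minimizer gives, by Markov's inequality,
\begin{equation}\label{eq:scan}
\gopt\le\D_{\min}.
\end{equation}

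\subsection{Connection to the Literature and Motivation}

\noindent\textbf{The subgraph ensemble.} The closest work is \cite{Hul21}, which considers $n^{-o(1)}\le q\le1-n^{-o(1)}$. Its Theorem 2 is the bound \eqref{eq:scan}. Its Theorem 1 asserts the converse, that all tests are powerless if $\D_{\min}\to\infty$.\footnote{In \cite{Hul21} the minimum is over subgraphs with at least one edge, and the test requires them to be induced. Requiring an edge only increases the minimum, so it does not affect our counterexamples. The second counterexample also applies if non-induced subgraphs are allowed.} We show that this converse is false, and we find the condition that replaces it. General scalings of $q$ are posed in \cite{Hul21} as an open problem. Later work on this ensemble \cite{ABIKN,BJRZ} concerns low-degree hardness and cryptography, mainly for random $\Gamma$.

\smallskip
\noindent\textbf{The union ensemble.} When only the edges of $\Gamma$ are planted, detection of general graphs is studied in \cite{JM,EH}, recovery in \cite{MNSSZ,Hul26}, and low-degree tests in \cite{YZZ,CL}. These results do not transfer to our setting, where non-edges carry information too.

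\smallskip
\noindent\textbf{Induced containment.} If all tests are powerless, then $\mathcal G(n,q)$ contains an induced copy of $\Gamma$ with high probability. Sharp containment results are known for nearly asymmetric, random and pseudorandom patterns \cite{Alon,CD,SWZ}, and for special families such as bounded-degree trees \cite{Dra}. Their proofs use the structure of the pattern to control overlaps between copies.

\smallskip
\noindent\textbf{Borrowed ideas.} Log-supermodularity of expected subgraph counts is standard for graphs of fixed size, where automorphisms can be ignored \cite[Chapter 3]{JLR}. Sums of reciprocal means govern the survival of branching processes in varying environments \cite{Agr}. Our decomposition of $\LR$ along the planted copy follows the size-biasing method of \cite{LPP}. Proving anticoncentration of a polynomial by reduction to one variable is also classical; see \cite{CW}.

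\subsection{Main Contributions}

\begin{question}
For constant $q$, which property of $\Gamma$ is necessary and sufficient for detection?
\end{question}
Theorem~\ref{thm:exact} shows that the answer is the size of $\sum_H1/\D_H$. The main step is a structural lemma: among subgraphs of a given order, only boundedly many can be nearly as rare as the rarest subgraphs of nearby orders, whatever the symmetries of $\Gamma$.

\begin{question}
Where is the detection threshold when $q$ is arbitrary?
\end{question}
Theorem~\ref{thm:all} locates it, up to an absolute constant factor in $n$, in terms of signed subgraph counts of $\Gamma$. The main step is a new test, which gives the vertices random weights.

\subsection{Notation and Paper Organization}

Logarithms are natural. For $S\subseteq V$, let $\Gamma[S]$ be the induced subgraph, and put $\Aut(S)=\Aut(\Gamma[S])$ and
\[
P_S=q^{e(\Gamma[S])}(1-q)^{\binom{|S|}2-e(\Gamma[S])},\qquad \D_S=\D_{\Gamma[S]}=\frac{(n)_{|S|}P_S}{|\Aut(S)|}.
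\]
In particular, $\D_\emptyset=1$. Let $M_S$ be the number of sets $T\subseteq V$ with $\Gamma[T]\cong\Gamma[S]$. An \emph{embedding} is an injection $V\to[n]$ that is an isomorphism from $\Gamma$ onto an induced subgraph of $\G$. Thus $\LR$ is the number of embeddings divided by $(n)_kP_V$. Our test statistics are invariant under relabeling, so under $\mathcal H_1$ we take $V\subseteq[n]$ and let the planting be the identity.

Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:end} lists open problems.

\section{Main Results}\label{sec:main}

\subsection{Statistical Limits in the Dense Regime}

Define
\[
\Lambda=\sum_H\frac1{\D_H},
\]
where $H$ runs over the isomorphism classes of induced subgraphs of $\Gamma$ with at least one vertex.

\begin{theorem}[Exact detection criterion]\label{thm:exact}
Fix $q_0\in(0,1/2]$ and let $q_0\le q\le1-q_0$. For every sequence of graphs $\Gamma$:
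\begin{enumerate}
\item[(a)] all tests are asymptotically powerless if and only if $\Lambda\to0$;
\item[(b)] strong detection is possible if and only if $\Lambda\to\infty$.
\end{enumerate}
\end{theorem}

The theorem also holds along subsequences. Hence $\gopt$ stays bounded away from both $0$ and $1$ exactly when $\Lambda=\Theta(1)$. The proof shows that a single subgraph of each order accounts for $\Lambda$ up to a constant factor. This gives a valid form of the minimum criterion.

\begin{corollary}\label{cor:min}
Let $q_0\le q\le1-q_0$. If $\D_{\min}/k\to\infty$, then all tests are asymptotically powerless. In particular, $\mathcal G(n,q)$ then contains an induced copy of $\Gamma$ with high probability.
\end{corollary}

\subsection{Statistical Limits at Every Density}

For a graph $F$ without isolated vertices, define its signed count in $\Gamma$ by
\[
c_F=\sum_{\varphi:V(F)\hookrightarrow V}\ \prod_{ij\in E(F)}\frac{\Gamma_{\varphi(i)\varphi(j)}-q}{\sqrt{q(1-q)}},
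\]
where $(\Gamma_{uv})$ is the adjacency matrix and the sum is over injections. Summing over isomorphism classes of such graphs, put
\[
W_s=\sum_{F:\,v(F)=s}\frac{c_F^2}{|\Aut(F)|},\qquad n_\star=\max_{2\le s\le k}W_s^{1/s}.
\]
The number $n_\star$ depends only on $\Gamma$ and $q$.

\begin{theorem}[Threshold at every density]\label{thm:all}
For every $q\in(0,1)$, every $\Gamma$ and every $n\ge k$,
\[
1-\frac{6n_\star}{n}\ \le\ \gopt\ \le\ 104\Big(\frac n{n_\star}\Big)^{2/5}.
\]
Thus all tests are asymptotically powerless if $n/n_\star\to\infty$, and strong detection is possible if $n/n_\star\to0$.
\end{theorem}

The term $s=2$ is $W_2^{1/2}=\sqrt2\,|e(\Gamma)-q\binom k2|/\sqrt{q(1-q)}$, which corresponds to the total degree test of \cite{Hul21}. In this generality the transition cannot be narrower than a constant factor. Indeed, if $\Gamma$ is one edge and $\binom n2q\to\lambda$, the problem becomes that of distinguishing $\mathrm{Poisson}(\lambda)$ from $1+\mathrm{Poisson}(\lambda)$. Its risk lies in $(0,1)$ for every $\lambda>0$.

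\subsection{Further Discussion}

\begin{proposition}[Counterexamples]\label{prop:counter}
Strong detection is possible for some sequence $(n,q,\Gamma)$ of each of the following kinds:
\begin{enumerate}
\item[(i)] $q=1/2$ and $\D_{\min}\to\infty$;
\item[(ii)] $q=(\log n)^{-2+o(1)}$ and $\Lambda\to0$, with $\D_H\to\infty$ uniformly over all subgraphs $H$ of $\Gamma$ with at least one vertex, induced or not.
\end{enumerate}
\end{proposition}

In (i), $\Gamma$ has a long nested chain of subgraphs with about the same expected count. Extending copies along the chain resembles a critical branching process, which eventually dies out even if its mean is large. Part (ii) shows that Theorem~\ref{thm:exact} needs a restriction on $q$, so a different quantity has to appear in Theorem~\ref{thm:all}.

\section{Proofs}\label{sec:proofs}

\subsection{The Structure of Rare Subgraphs}

In this subsection and the next, $q_0\le q\le1-q_0$. The letter $C$ denotes constants that depend only on $q_0$ and may change from line to line. For $0\le s\le k$ and $S\subseteq V$, define
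\[
d_s=\min_{|T|=s}\D_T,\qquad \ell(s)=\min_{0\le t\le k}\{\log d_t+|s-t|\},\qquad b_s=e^{-\ell(s)},
\]
\[
\Delta(S)=\log\D_S-\ell(|S|).
\]
Then $\ell$ is $1$-Lipschitz and $\Delta\ge0$. Call $s$ \emph{tight} if $b_s=1/d_s$. By the triangle inequality, any $t$ attaining the minimum in $\ell(s)$ is tight. Hence
\begin{equation}\label{eq:env}
b_s\le\sum_{t\text{ tight}}e^{-|s-t|}b_t.
\end{equation}

Consider the random bipartite graph with sides of sizes $x,y$ and edge probability $q$. Let $\pi(x,y)$ be the largest probability of an isomorphism class, where isomorphisms preserve the sides. A class has at most $x!\,y!$ members, so
\begin{equation}\label{eq:pi1}
\pi(x,y)\le x!\,y!\,e^{-q_0xy}.
\end{equation}
The $x$ degrees on the first side are independent binomials, and a class confines each to at most $x$ values. So for $x,y\ge1$ we also have $\pi(x,y)\le(Cx/\sqrt y)^x$. Using this when $x\le y^{1/5}$, and \eqref{eq:pi1} otherwise, we get
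\begin{equation}\label{eq:pi2}
\pi(x,y)=\pi(y,x)\le y^{-x/4}\qquad\text{if }1\le x\le y\text{ and }y\ge C.
\end{equation}

\begin{lemma}[Supermodularity with automorphisms]\label{lem:super}
Let $S,T\subseteq V$, $x=|S\setminus T|$ and $y=|T\setminus S|$. Then
\[
\D_{S\cap T}\,\D_{S\cup T}\le M_{S\cap T}^2\,\pi(x,y)\,\D_S\D_T.
\]
\end{lemma}

\begin{proof}
Put $A=S\cap T$ and $U=S\cup T$. Let $G_1\le\Aut(S)$ and $G_2\le\Aut(T)$ be the setwise stabilizers of $A$. Each has index at most $M_A$. Their restrictions $\bar G_1,\bar G_2$ to $A$ are subgroups of $\Aut(A)$, so $|\bar G_1\cap\bar G_2|\ge|\bar G_1||\bar G_2|/|\Aut(A)|$. The pairs in $G_1\times G_2$ that agree on $A$ therefore glue to a group $\Pi$ of permutations of $U$ with
\[
|\Pi|=\frac{|G_1||G_2|}{|\bar G_1||\bar G_2|}\,|\bar G_1\cap\bar G_2|\ge\frac{|\Aut(S)||\Aut(T)|}{M_A^2\,|\Aut(A)|}.
\]
The group $\Pi$ acts on the bipartite graphs between $S\setminus T$ and $T\setminus S$. Consider the one induced by $\Gamma$. Its stabilizer lies in $\Aut(U)$. Every graph in its orbit has probability $p=P_AP_U/(P_SP_T)$, so the orbit has at most $\pi(x,y)/p$ members. Thus $|\Aut(U)|\ge|\Pi|\,p/\pi(x,y)$. Together with $(n)_{|A|}(n)_{|U|}\le(n)_{|S|}(n)_{|T|}$, this proves the lemma.
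\end{proof}

The factor $M_{S\cap T}$ can be very large. We control it by a bound that feeds back into itself.

\begin{lemma}[Few rare subgraphs]\label{lem:few}
For $R\ge0$ let $N(R)=\max_s\#\{S:|S|=s,\ \Delta(S)\le R\}$, and let $\kappa=\sup_{R\ge0}\{\log N(R)-R/8\}$. Then $\kappa\le C$.
\end{lemma}

\begin{proof}
Since $1\le N(R)\le2^k$, we have $0\le\kappa<\infty$. Isomorphic sets have equal $\Delta$, so $\log M_A\le\kappa+\Delta(A)/8$ for every $A$. Lemma~\ref{lem:super} and the Lipschitz property of $\ell$ now give
\begin{equation}\label{eq:key}
\tfrac34\Delta(S\cap T)+\Delta(S\cup T)\le\Delta(S)+\Delta(T)+2\kappa+\log\pi(x,y)+2\min(x,y).
\end{equation}
By \eqref{eq:pi1}, it follows that
\begin{equation}\label{eq:key2}
\tfrac34\max\{\Delta(S\cap T),\Delta(S\cup T)\}\le\Delta(S)+\Delta(T)+2\kappa+C(x+y)^{5/4}-q_0xy.
\end{equation}
No constant in this proof depends on $\kappa$.

Fix $s$ and $R$ such that $\mathcal F=\{S:|S|=s,\ \Delta(S)\le R\}$ is nonempty, and put $Q=R+\kappa+2$. For $S,T\in\mathcal F$ we have $x=y$. Since the left side of \eqref{eq:key2} is nonnegative, $|S\triangle T|\le J$, where $J=C\sqrt Q$.

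We next bound the union of $\mathcal F$. Take a minimal nonempty subfamily $\mathcal F'$ with the same union, and let $2^m\le|\mathcal F'|<2^{m+1}$. For $0\le i\le m$, let $z_i$ be the largest value of $\Delta$ on a union of $2^i$ distinct members of $\mathcal F'$. A union of $2^{i+1}$ members can be written as $S\cup T$, where $S$ and $T$ are the unions of two halves. By minimality, each member has an element that lies in no other member, so $x,y\ge2^i$. Pairing the members of the two halves gives $x+y\le2^iJ$. As $2^{5/4}<5/2$, inequality \eqref{eq:key2} yields
\[
z_{i+1}\le3z_i+CQ\,(5/2)^i-q_04^i,\qquad z_0\le R.
\]
Dividing by $3^{i+1}$ and summing over $i<m$, we obtain
\[
0\le3^{-m}z_m\le CQ-q_0\big((4/3)^m-1\big).
\]
Since $(4/3)^3>2$, this gives $|\mathcal F'|\le CQ^3$. Hence $|\bigcup\mathcal F|-s\le J|\mathcal F'|\le CQ^4$.

In a minimal nonempty subfamily with the same intersection as $\mathcal F$, if there are at least two members, each omits an element common to all the others. The same recursion, applied to intersections, gives $s-|\bigcap\mathcal F|\le CQ^4$.

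Every member of $\mathcal F$ thus differs from a fixed member in at most $J$ elements of the set $\bigcup\mathcal F\setminus\bigcap\mathcal F$, which has size at most $CQ^4$. Therefore
\[
\log N(R)\le C\sqrt Q\,\log(1+CQ^4)\le\frac{R+\kappa}8+C.
\]
Taking the supremum over $R$ gives $\kappa\le\kappa/8+C$, as required.
\end{proof}

\begin{lemma}\label{lem:cons}
There is an integer $h=h(q_0)\ge(2e)^{10}$ such that the following hold.
\begin{enumerate}
\item[(i)] For all $s$ and $R\ge0$, we have $\sum_{|S|=s,\ \Delta(S)\ge R}M_S/\D_S\le Cb_se^{-R/2}$.
\item[(ii)] Suppose that $\Delta(T)=0$, that $x=|S\setminus T|$ and $y=|T\setminus S|$ are positive, and that $\max(x,y)\ge h$. Then $\Delta(S)\ge\frac15\min(x,y)\log\max(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:few} gives $M_S\le Ce^{\Delta(S)/8}$. The sum in (i) is therefore at most
\[
Cb_se^{-R/2}\sum_{|S|=s}e^{-3\Delta(S)/8}\le Cb_se^{-R/2}\sum_{j\ge0}N(j+1)e^{-3j/8}\le Cb_se^{-R/2}.
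\]
For (ii), inequalities \eqref{eq:key} and \eqref{eq:pi2} give $\Delta(S)\ge\min(x,y)\big(\frac14\log\max(x,y)-2\big)-2\kappa$. Since $\kappa\le C$, it suffices to take $h$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:min}}

Along any subsequence with $\D_{\min}\to0$, we have $\Lambda\to\infty$, and $\gopt\to0$ by \eqref{eq:scan}. This agrees with the theorem. Passing to subsequences, we may therefore assume that $\D_{\min}\ge\varepsilon$ for a fixed $\varepsilon\in(0,1]$. Then $b_s\le1/\varepsilon$ for all $s$. Also $k=O(\log n)$, because $\D_V\le(ne^{-q_0(k-1)/2})^k$. Let $\mathcal T$ be the set of tight $s\ge1$, and put $\Lambda^\circ=\sum_{s\in\mathcal T}b_s$.

\smallskip
\noindent\textbf{Step 1: the lower bounds.} Let $s_0=\lfloor\log n/(2\log(1/q_0))\rfloor$. For $1\le|S|=s\le s_0$ and large $n$,
\[
\D_S\ge\binom ns q_0^{s^2/2}\ge n^{s/2}.
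\]
These sets contribute at most $\sum_{s\ge1}(k^2/\sqrt n)^s=o(1)$ to $\sum_SM_S/\D_S$. For $s>s_0$ we apply Lemma~\ref{lem:cons}(i) with $R=0$, and then \eqref{eq:env}. The term $t=0$, if present, contributes $O(e^{-s_0})$. We obtain
\begin{equation}\label{eq:equiv}
\Lambda^\circ\le\Lambda\le\sum_{S\ne\emptyset}\frac{M_S}{\D_S}\le C\Lambda^\circ+o(1).
\end{equation}

Under $\mathcal H_1$, classify the injections $\varphi:V\to[n]$ by $S=\varphi^{-1}(V)$. For $\varphi$ to be an embedding, its restriction to $S$ must be one of $M_S|\Aut(S)|$ maps. Each of these has at most $(n-|S|)_{k-|S|}$ extensions with $\varphi^{-1}(V)=S$, and each extension is an embedding with probability $P_V/P_S$. Hence
\[
\E_0\LR^2=\E_1\LR\le\sum_{S\subseteq V}\frac{M_S}{\D_S}\le1+C\Lambda^\circ+o(1).
\]
If $\Lambda\to0$, then $\Var_0\LR\to0$ and $\gopt\to1$. If $\Lambda$ is bounded along a subsequence, the inequality $\pr_1(\mathcal A)^2\le\pr_0(\mathcal A)\,\E_0\LR^2$, valid for every event $\mathcal A$, rules out strong detection. Corollary~\ref{cor:min} follows as well, since $\Lambda^\circ\le k/\D_{\min}$.

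\smallskip
\noindent\textbf{Step 2: copies that branch off the planted one.} We work under $\mathcal H_1$. For each $s\in\mathcal T$, fix a set $S_s$ of size $s$ with $\Delta(S_s)=0$. Let $\Phi_s$ be the set of injections $V\to[n]$ that act on $S_s$ as an element of $\Aut(S_s)$ and map $V\setminus S_s$ outside $V$. These sets are disjoint. Let $\xi_s$ be the number of embeddings in $\Phi_s$, divided by $(n)_kP_V$. Uniformly in $s$,
\[
\E_1\xi_s=b_s\,\frac{(n-k)_{k-s}}{(n-s)_{k-s}}=(1-o(1))\,b_s,\qquad \E_1\xi_s\le b_s.
\]

Take $s,t\in\mathcal T$ such that $g=t-s$ is either $0$ or at least $h$. Lemma~\ref{lem:cons}(ii) implies $S_s\subseteq S_t$. Let $\varphi\in\Phi_s$ and $\psi\in\Phi_t$. If their images share no vertex outside $V$, the events that they are embeddings are independent. Otherwise, $B=\psi^{-1}(\varphi(V))$ satisfies
\begin{equation}\label{eq:B}
|B\cap S_t|=s,\qquad|S_t\setminus B|=g,\qquad r:=|B\setminus S_t|\ge1.
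\end{equation}
Both maps can be embeddings only if $\varphi^{-1}\psi$ is an isomorphism from $\Gamma[B]$ onto an induced subgraph of $\Gamma$. For given $\psi$ and $B$, this leaves at most $M_B|\Aut(B)|\,(n-|B|)_{k-|B|}$ choices of $\varphi$. Each of them is an embedding with conditional probability $P_V/P_B$, given that $\psi$ is one. Summing over the dependent pairs gives
\[
\Cov_1(\xi_s,\xi_t)\le b_t\sum_{B\text{ as in }\eqref{eq:B}}\frac{M_B}{\D_B}.
\]

Put $\beta_s=\sum_{u=s}^kb_u$. For $g=0$, Lemma~\ref{lem:cons}(i) gives
\begin{equation}\label{eq:var}
\Var_1\xi_s\le Cb_s\beta_s.
\end{equation}
For $g\ge h$, the two parts of Lemma~\ref{lem:cons} show that the sets $B$ with a given $r$ contribute at most $Cb_{s+r}\max(r,g)^{-\min(r,g)/10}$ to the sum. For $r\le g$ this is at most $Cb_s(eg^{-1/10})^r$, and $eg^{-1/10}\le1/2$. For $r>g$ it is at most $C2^{-g}b_{s+r}$. Thus
\begin{equation}\label{eq:cov}
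\Cov_1(\xi_s,\xi_t)\le Cb_t\big(b_s\,g^{-1/10}+2^{-g}\beta_s\big)\qquad(g\ge h).
\end{equation}

\smallskip
\noindent\textbf{Step 3: a weighted sum.} Define
\[
Y=\sum_{s\in\mathcal T}\frac{\xi_s}{1+\beta_s},\qquad a_s=\frac{b_s}{1+\beta_s}\le1,\qquad\mu=\sum_{s\in\mathcal T}a_s.
\]
By \eqref{eq:var}, the $s$-th summand of $Y$ has variance at most $Ca_s$. By Cauchy--Schwarz, the pairs with $|t-s|<h$ contribute at most $C\mu$ to $\Var_1Y$. By \eqref{eq:cov}, a pair with $t-s=g\ge h$ contributes at most $Ca_t(a_sg^{-1/10}+2^{-g})$. Splitting at $g=\mu$ shows that $\sum_{s<t}a_s(t-s)^{-1/10}\le3\mu^{9/10}$. Hence
\begin{equation}\label{eq:Y}
\E_1Y=(1-o(1))\mu,\qquad\Var_1Y\le C\big(\mu+\mu^{19/10}\big).
\end{equation}

To bound $\mu$ from below, put $\tau_s=1/\varepsilon+\sum_{t\in\mathcal T,\,t\ge s}b_t$ for $s\in\mathcal T$. Summing \eqref{eq:env} over the orders at least $s$, and using $b_t\le1/\varepsilon$ for $t<s$, gives $1+\beta_s\le3\tau_s$. Also $b_s/\tau_s\le1/2$. The following sum telescopes, so
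\begin{equation}\label{eq:mu}
\mu\ge\frac16\sum_{s\in\mathcal T}\log\frac{\tau_s}{\tau_s-b_s}=\frac16\log(1+\varepsilon\Lambda^\circ).
\end{equation}

\smallskip
\noindent\textbf{Step 4: the upper bounds.} Suppose that $\Lambda\to\infty$. Then $\mu\to\infty$ by \eqref{eq:equiv} and \eqref{eq:mu}. Since $\LR\ge Y$, Chebyshev's inequality and \eqref{eq:Y} give $\pr_1(\LR\ge\mu/2)\to1$. Markov's inequality gives $\pr_0(\LR\ge\mu/2)\le2/\mu\to0$. This completes (b).

Suppose finally that $\gopt\to1$. Then $\LR\to1$ in probability under both hypotheses. Let $\xi_0$ be the contribution to $\LR$ of the embeddings that avoid the fixed set $V\subseteq[n]$. It has the same law under both hypotheses, and
\[
\E_0|\LR-\xi_0|=1-(n-k)_k/(n)_k\to0.
\]
So under $\mathcal H_1$ we have $\xi_0\to1$ and $0\le Y\le\LR-\xi_0\to0$ in probability. If $\mu$ were bounded away from zero along a subsequence, \eqref{eq:Y} and the Paley--Zygmund inequality would keep $\pr_1(Y\ge\mu/4)$ bounded away from zero. Hence $\mu\to0$, and $\Lambda\to0$ by \eqref{eq:mu} and \eqref{eq:equiv}. This completes (a). \qed

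\subsection{Proof of Theorem~\ref{thm:all}}

\noindent\textbf{Lower bound.} For a set $\alpha$ of pairs, viewed as a graph without isolated vertices, let
\[
\chi_\alpha(G)=\prod_{ij\in\alpha}\frac{G_{ij}-q}{\sqrt{q(1-q)}}.
\]
These functions form an orthonormal basis under $\mathcal H_0$, and $\E_1\chi_\alpha=c_\alpha/(n)_{v(\alpha)}$. A graph $F$ has $(n)_{v(F)}/|\Aut(F)|$ copies on $[n]$. By Parseval's identity and $(n)_s\ge(n/e)^s$,
\[
\Var_0\LR=\sum_{s=2}^k\frac{W_s}{(n)_s}\le\sum_{s\ge2}\Big(\frac{en_\star}n\Big)^s.
\]
In particular $n_\star>0$, since $\pr_0\ne\pr_1$. If $n\ge6n_\star$, the right side is at most $2(en_\star/n)^2$, and the claim follows from $\gopt\ge1-\frac12\sqrt{\Var_0\LR}$. Otherwise the claim is trivial.

\smallskip
\noindent\textbf{The test.} Fix $s$ with $W_s=n_\star^s$, and put $\rho=32n/n_\star$ and $\delta=\rho^{2/5}$. We may assume $\rho\le1$. For any graph $G$ with real vertex weights $u$, define
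\[
f(G,u)=\sum_{\alpha:\,v(\alpha)=s}c_\alpha\,\chi_\alpha(G)\prod_{i\in V(\alpha)}u_i,
\]
where $\alpha$ runs over sets of pairs of vertices of $G$. Note that $f(\Gamma,\mathbf 1)=W_s$.

Form $\G^+$ from $\G$ by adding new vertices $1',\dots,n'$. Each pair containing a new vertex is an edge independently with probability $q$. Give each new vertex weight $4$. Give $i\in[n]$ weight $u_i=2^{\eta_i}$, where the $\eta_i$ are independent and uniform on $[0,1)$. The test decides $\mathcal H_1$ if
\[
\Psi(\G):=\E\big[f(\G^+,u)^2\mid\G\big]\ \ge\ \tfrac12\delta^{2s}W_s^2.
\]
All weights are at most $4$, so orthonormality gives $\E_0\Psi\le16^s(2n)_sW_s\le\rho^sW_s^2$. The Type I error is therefore at most $2(\rho/\delta^2)^s\le2\rho^{2/5}$.

\smallskip
\noindent\textbf{Type II error.} Group the terms of $f(\G^+,u)$ according to the set of new vertices in $\alpha$. Given $\G$ and the weights, different groups are orthogonal. Lowering the weights of new vertices within $[0,4]$ can thus only decrease the conditional second moment. We lower them so that a common random scale appears.

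Let $t$ be uniform on $[0,1)$ and independent of everything else. For $i\in V$, give $i'$ weight $0$. For $i\notin V$, let $\theta_i=(\eta_i-t)\bmod1$. Then $u_i$ is one of the two numbers $2^{t+\theta_i}$ and $2^{t+\theta_i-1}$, and we give $i'$ the other. Call the resulting weights $\tilde u$. We have
\begin{equation}\label{eq:dom}
\Psi(\G)\ge\E\big[f(\G^+,\tilde u)^2\mid\G\big].
\end{equation}

The variables $t$, $\theta$, $u_V=(u_i)_{i\in V}$ and $\G^+$ are independent. Obtain $\widetilde\G$ from $\G^+$ by exchanging the labels $i$ and $i'$ whenever $i\notin V$ and $u_i=2^{t+\theta_i-1}$. The law of $\G^+$ is invariant under such exchanges, so $\widetilde\G$ is still independent of $(t,\theta,u_V)$. Let $p(\tau)$ be the value of $f$ on $\widetilde\G$ when the weights of $(i,i')$ are $(u_i,0)$ for $i\in V$ and $(\tau2^{\theta_i},\tau2^{\theta_i-1})$ for $i\notin V$. Then $p$ is a polynomial of degree at most $s$, the pair $(p,u_V)$ is independent of $t$, and
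\[
f(\G^+,\tilde u)=p(2^t),\qquad p(0)=f(\Gamma,u_V).
\]

We use P\'olya's inequality \cite{AZ}: if $P$ is a monic real polynomial of degree $s\ge1$ and $\lambda>0$, then $\{z\in\mathbb R:|P(z)|\le\lambda^s\}$ has measure at most $4\lambda$. When $p(0)\ne0$, apply it to $P(z)=z^sp(1/z)/p(0)$. The variable $z=2^{-t}\in(1/2,1]$ has density at most $3$, so
\begin{equation}\label{eq:ball}
\pr\big(|f(\G^+,\tilde u)|<\lambda^s|f(\Gamma,u_V)|\ \big|\ u_V\big)\le12\lambda.
\end{equation}
This is trivial when $p(0)=0$.

Let $\mathcal B$ be the event that the test decides $\mathcal H_0$, and suppose that $\beta=\pr_1(\mathcal B)>0$. This event is independent of $u_V$. Using \eqref{eq:dom}, and then \eqref{eq:ball} with $\lambda=\beta/24$, we find
\[
\frac\beta2\,\delta^{2s}W_s^2\ \ge\ \E_1[\Psi\mathbf 1_{\mathcal B}]\ \ge\ \frac\beta2\Big(\frac\beta{24}\Big)^{2s}\E f(\Gamma,u_V)^2.
\]
Since $\E f(\Gamma,u_V)=(\E u_1)^sW_s\ge W_s$, it follows that $\beta\le24\delta$. The total risk is at most $26\rho^{2/5}=104(n/n_\star)^{2/5}$. \qed

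\subsection{Proof of Proposition~\ref{prop:counter}}

\noindent\textbf{Part (i).} Fix an integer $D\ge1$, put $d=D^2$, and let $r\to\infty$. Implied constants may depend on $D$. Let $n$ be the least integer with $\D_{K_r}=\binom nr2^{-\binom r2}\ge D$. Then $n=2^{r/2+O(\log r)}$ and $\D_{K_r}\to D$.

The graph $\Gamma$ consists of a clique $B$ on $r$ vertices and pairwise non-adjacent vertices $x_1,\dots,x_d$, with neighborhoods $N_1,\dots,N_d\subseteq B$. For $I\subseteq[d]$, the \emph{$I$-cells} are the atoms of the partition of $B$ generated by $(N_i)_{i\in I}$. We will choose $N_i$ so that $|N_i\cap c|$ is within $1$ of $\theta_i|c|$ for every $[i-1]$-cell $c$, for some $\theta_i\in[0.1,0.2]$. There are then $2^{|I|}$ $I$-cells, each of size $\Theta(r)$. For $I\subseteq[i-1]$, put
\begin{equation}\label{eq:m}
m_i(I):=n2^{-r-|I|}\prod_{I\text{-cells }c}\binom{|c|}{|N_i\cap c|}
=\Theta\Big(n2^{-r}\binom r{|N_i|}r^{-(2^{|I|}-1)/2}\Big).
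\end{equation}
The estimate holds because a $\mathrm{Binomial}(|c|,\theta_i)$ variable takes each value within $O(1)$ of its mean with probability $\Theta(r^{-1/2})$, and likewise with $B$ in place of $c$. Write $m_i=m_i([i-1])$.

To choose $N_i$, raise $\theta_i$ from $0.1$ to $0.2$, adding vertices to $N_i$ one at a time to follow the targets $\lfloor\theta_i|c|\rfloor$. The binary entropy is below $1/2$ bit at $0.1$ and above it at $0.2$. So $m_i$ goes from exponentially small to exponentially large, and each step multiplies it by at most $10$. We can therefore stop when $m_1\cdots m_i\in[1,10]$. Now every $m_i$ is $\Theta(1)$. By \eqref{eq:m}, it follows that $m_i(I)\to\infty$ for $I\subsetneq[i-1]$, and that $|N_i|-|N_{i-1}|\to\infty$ for $i\ge2$.

Consider a set $S$ with $|S|>r$, and let $I=\{i:x_i\in S\}$. The set omits fewer than $d$ vertices of $B$. Comparing degrees shows that each automorphism of $\Gamma[S]$ fixes each $x_i\in S$. Hence $|\Aut(S)|=\prod_c|c\cap S|!$, the product being over the $I$-cells. If $B\subseteq S$, this gives
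\[
\D_S=(1+o(1))\,D\prod_{i\in I}m_i(I\cap[i-1]).
\]
This lies in $[D-o(1),10D+o(1)]$ when $I$ is an initial segment, and tends to infinity otherwise. Deleting a vertex of $B$, while keeping $|S|>r$, multiplies $\D_S$ by at least $2^r/n>1$. Finally, if $1\le|S|\le r$, then $\D_S\ge\D_{K_{|S|}}\ge\min(n,D)$, because $v\mapsto\binom nv2^{-\binom v2}$ is log-concave.

For large $r$ we thus have $\D_{\min}\ge D/2$ and $\Lambda\ge d/(11D)=D/11$. Let $D\to\infty$, with $r=r(D)$ large enough, and apply Theorem~\ref{thm:exact}(b).

\smallskip
\noindent\textbf{Part (ii).} Let the integer $a$ tend to infinity, and put
\[
m=a^2,\quad q=1/m,\quad r=2a+1,\quad R=\lceil\sqrt a\,\rceil,\quad n=Rm^{a+1},\quad\lambda=nq^a=Rm.
\]
Then $q=(\log n)^{-2+o(1)}$. Let $\Gamma$ be an $r$-clique together with $m$ pairwise non-adjacent vertices, all joined to the same $a$ vertices of the clique. A subgraph $H$ on $v$ vertices has $v\le2m$ and $e(H)\le av$. Hence
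\[
\D_H\ge\binom nv q^{av}(1-q)^{v^2/2}\ge\Big(\frac\lambda{2m}(1-1/m)^m\Big)^v\ge(R/8)^v.
\]
There are at most $(v+1)^2$ induced subgraphs of order $v$ up to isomorphism, so $\Lambda\to0$.

Decide $\mathcal H_1$ if some $r$-clique of $\G$ contains $a$ vertices with at least $\lambda+m/2$ common neighbors outside that clique. By a union bound and Bernstein's inequality, the Type I error is at most
\[
n^rq^{\binom r2}\,2^r\,e^{-m^2/(10\lambda)}=(2\lambda)^re^{-m/(10R)}\to0.
\]
Under $\mathcal H_1$, the $a$ distinguished vertices have $m+\mathrm{Binomial}(n-k,q^a)$ such neighbors. This has mean at least $\lambda+m-2$ and variance at most $\lambda=o(m^2)$. By Chebyshev's inequality, the Type II error also tends to zero. \qed

\section{Conclusion and Outlook}\label{sec:end}

For $q$ bounded away from $0$ and $1$, the sum $\sum_H1/\D_H$ decides whether a planted induced subgraph can be detected. For other densities our result is less precise: it locates the threshold up to a constant factor in $n$. An exact criterion there remains open, and Proposition~\ref{prop:counter}(ii) shows that $\Lambda$ does not provide one. We have also not determined the limiting risk when $\Lambda=\Theta(1)$, or whether the factor $k$ in Corollary~\ref{cor:min} is optimal. Finally, our results concern detection with unlimited computation. Equally precise criteria for recovery and for polynomial-time detection would be of interest.

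\begin{thebibliography}{99}
\bibitem{ABIKN} D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz and V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. \emph{TCC}, 2023.
\bibitem{Agr} A. Agresti. On the extinction times of varying and random environment branching processes. \emph{J. Appl. Probab.} 12, 1975.
\bibitem{AZ} M. Aigner and G. M. Ziegler. \emph{Proofs from THE BOOK}, chapter ``A theorem of P\'olya on polynomials''. Springer.
\bibitem{Alon} N. Alon. Asymptotically optimal induced universal graphs. \emph{Geom. Funct. Anal.} 27, 2017.
\bibitem{BJRZ} A. Bogdanov, C. Jones, A. Rosen and I. Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{CD} S. Chatterjee and P. Diaconis. Isomorphisms between random graphs. \emph{J. Combin. Theory Ser. B} 160, 2023.
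\bibitem{CL} X. Chen and S. Li. Rigorous low-degree implications for planted subgraph detection: noise and treewidth. arXiv:2608.06279.
\bibitem{Dra} N. Dragani\'c. Large induced trees in dense random graphs. arXiv:2004.02800.
\bibitem{EH} D. Elimelech and W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069.
\bibitem{Hul21} W. Huleihel. Inferring hidden structures in random graphs. arXiv:2110.01901.
\bibitem{Hul26} W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897.
\bibitem{JLR} S. Janson, T. \L uczak and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{JM} H. Javadi and A. Montanari. A statistical model for motifs detection. arXiv:1511.05254.
\bibitem{LPP} R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.} 23, 1995.
\bibitem{MNSSZ} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun and I. Zadik. Sharp thresholds in inference of planted subgraphs. \emph{Ann. Appl. Probab.} 35, 2025.
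\bibitem{SWZ} E. Surya, L. Warnke and E. Zhu. Isomorphisms between dense random graphs. arXiv:2305.04850.
\bibitem{YZZ} X. Yu, I. Zadik and P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. arXiv:2403.17766.
\end{thebibliography}

\end{document}
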